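\documentclass[fleqn,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb E}
\newcommand{\s}{\mathbf s}
\newcommand{\V}{\mathcal V}
\newcommand{\Nb}{\overline{\mathcal N}}

\begin{document}

\title{How far is the next saddle?\\
The local structure of spherical spin-glass landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We describe the landscape at distances of order one from a saddle of
  extensive index and co-index. The models are spherical spin glasses with
  polynomial covariance, no external field, and some interaction of degree at
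  least three, and the saddle is drawn from the Kac--Rice (annealed) measure.
  The stationary points around it converge to those of an explicit random
  polynomial in infinitely many variables, which after rescaling is the same
  for all pure models. Among the dominant saddles at an energy between the
  threshold and zero, all but a fraction $O(R^{-1/7})$ can be paired, even index
  with odd, within distance $R$, although the sphere has radius $\sqrt N$. We
  also find the law of the susceptibility of a single saddle. For pure models
  with $p\geq32$, the results on dominant saddles hold for the quenched measure
  as well.
\end{abstract}

\tableofcontents

\section{Introduction}

The counting of stationary points in mean-field glasses was accompanied from
early on by a problem of signs. The Kac--Rice formula contains the absolute
value of a determinant, and without it an exponentially large count collapses to
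the Euler characteristic of the configuration space \cite{Kurchan}. For the
spherical spin glasses this no longer prevents counting. The average number of
stationary points is known \cite{CGP,Fyodorov,ABC,AB,BSZ}, it has been proved
typical in many pure models \cite{Subag17,SZ}, and Kent-Dobias and Kurchan have
given a replica solution for the typical number at any energy and stability
\cite{KK}. They interpret their order parameters as the overlaps and responses
of an ensemble of stationary points. These are macroscopic averages, and they
suggest a question about a single member of the ensemble. Given one saddle, how
far away is the next, and what does the landscape look like in between?

What is known at large $N$ concerns distances of order $\sqrt N$. The complexity
at fixed overlap with a reference point was computed with replicas by Ros,
Biroli and Cammarota \cite{RBC} and by Kent-Dobias \cite{KD}, who predicts
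exponentially many neighbors of a saddle at overlaps arbitrarily close to one.
The rigorous second moment computations, reviewed in \cite{Subag26}, show that
close pairs are rare among all pairs. They do not say whether a given saddle has
a close neighbor. In fixed dimension, Aza\"is and Delmas found the
short-distance behavior of the pair correlation of critical points \cite{AD}.
In the Sherrington--Kirkpatrick model, Aspelmeier, Bray and Moore explained the
cancellation of signs by a pairing of each minimum of the TAP free energy with a
nearby saddle \cite{ABM}. We know of no theorem of this kind, nor of any result
at large $N$ on distances of order one.

Here we answer the question for saddles whose Hessian has zero in the bulk of
its spectrum, in models with polynomial covariance, no external field, and some
interaction of degree at least three. The saddle is drawn from the Kac--Rice
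measure, which is annealed. We prove three things.
\begin{itemize}
  \item The positions, energies and indices of the stationary points at bounded
    distance from the saddle have a limit in law (Theorem~\ref{thm:limit}). The
    limit has two parameters, and both vanish in every pure model.
  \item Nearly all dominant saddles at an energy $E\in(E_\mathrm{th},0]$ can be
    paired, even index with odd, at bounded distance (Theorem~\ref{thm:pair}).
    Their nearest neighbor is therefore at overlap $1-\Theta(1/N)$.
  \item The susceptibility of a saddle does not concentrate, and has an explicit
    limit law. A field of order $1/N$ destroys the saddle with positive
    probability (Theorem~\ref{thm:response}).
\end{itemize}
For dominant saddles of the pure models with $p\geq32$, a theorem of Subag and
Zeitouni \cite{SZ} makes these statements quenched.

The scale is easy to guess. The eigenvalues of the Hessian near zero are spaced
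by $1/N$, and third derivatives in fixed directions are also of order $1/N$, so
the two balance at distance one. Two things stand between this guess and a
proof. First, every octave of the spectrum acts on the softest modes with the
same strength, and the sum over octaves converges only through a cancellation
between stable and unstable directions. We handle this with a finite-dimensional
version of the paracontrolled ansatz of \cite{GIP}. Second, a balance of scales
does not produce another stationary point with probability close to one. For
that we show that the signed density of saddles is nearly a divergence. This
uses the smoothing of Mathai and Quillen \cite{MQ} and the duality between
pairings of defects and Lipschitz functions \cite{BCL}. The new step is that a
divergence on the sphere can imitate Dyson Brownian motion of the Hessian.

The paper is arranged as follows. \S\ref{sec:model} defines the model and the
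ensembles of saddles. In \S\ref{sec:local} we expand the energy about a saddle
and state the limit theorem, which is proved in \S\ref{sec:stiff}. The pairing
is established in \S\ref{sec:pair}. In \S\ref{sec:interpretation} we draw the
consequences for overlaps and responses. The estimates we need on random
determinants are proved in \S\ref{sec:goe}.

\section{The model}
\label{sec:model}

Let $H=\sum_pH_p$ be the centered Gaussian polynomial on $\mathbb R^N$, with
homogeneous parts $H_p$, whose covariance is
\begin{equation}
  \E H(\s_1)H(\s_2)=Nf\Big(\frac{\s_1\cdot\s_2}N\Big),
  \qquad f(q)=\frac12\sum_{p\geq2}a_pq^p .
\end{equation}
We study it on the sphere $|\s|^2=N$, of dimension $n=N-1$. The sum is finite.
We write $f_k=f^{(k)}(1)$ and \emph{assume throughout that $f_3>0$}. The model
is pure if only one $a_p$ is nonzero, and mixed otherwise. Constants $c,C>0$ do
not depend on $N$. For matrices and tensors, $\|\cdot\|$ is the Hilbert--Schmidt
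norm.

\subsection{Derivatives at a point}

For $x$ tangent to the sphere at $\s$,
\begin{equation} \label{eq:chart}
  H\big(\sqrt{1-|x|^2/N}\,\s+x\big)
  =\sum_p\sum_{j=0}^p\big(1-|x|^2/N\big)^{(p-j)/2}H_{p,j}(x),
\end{equation}
where the $H_{p,j}$ are independent homogeneous polynomials with covariance
$\frac12Na_p\binom pj(x\cdot y/N)^j$. The stability is
$\mu=-\s\cdot\partial H/N$. We name the tangential parts of the Euclidean
derivatives:
\begin{equation}
  v=\partial H,\quad u=\partial^2H[\s],\quad A=\partial^2H,\quad
  B=\partial^3H[\s],\quad T=N\partial^3H,\quad Q=N\partial^4H .
\end{equation}
The gradient on the sphere is $v$, and the Hessian is $M=A+\mu$. From
\eqref{eq:chart},
\begin{equation} \label{eq:regression}
  u=\frac{f_2}{f_1}v-\sqrt\Delta\,w,\qquad
  B=\frac{f_3}{f_2}A+B^\perp,\qquad
  \Delta=f_2+f_3-\frac{f_2^2}{f_1},
\end{equation}
where $v,w,A,B^\perp,T,Q$ and the family of numbers $H_p(\s)$ are independent.
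The vectors $v/\sqrt{f_1}$ and $w$ are standard Gaussian. The matrix $A$ belongs
to the Gaussian orthogonal ensemble (GOE), with
$\E A_{ij}^2=f_2(1+\delta_{ij})/N$. The tensor $T$ has
$\E\,T[x,x,x]T[y,y,y]=6f_3(x\cdot y)^3$. Finally, $B^\perp$ and $Q$ are
symmetrized arrays of independent Gaussians of variance $O(1/N)$.

\subsection{Choosing a saddle}

Zero lies in the bulk of the spectrum of $M$ when $|\mu|<\mu_m=2\sqrt{f_2}$. We
consider two kinds of sets $\mathcal S$ of stationary points.
\begin{itemize}
  \item \emph{Saddles of fixed stability} have $H/N\in I_N$ and $\mu\in J_N$,
    where the intervals have positive length and shrink to points $E$ and
    $\mu^*\in(-\mu_m,\mu_m)$, with $|J_N|\geq1/N$. In a pure model
    $\mu=-pH/N$, so we drop the first condition and set $E=-\mu^*/p$.
  \item \emph{Dominant saddles} are all the stationary points with $H\leq NE$,
    where $E_\mathrm{th}<E\leq0$. Here we set
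    \begin{equation}
      E_\mathrm{th}=-\frac{f_0(f_2-f_1)+f_1^2}{f_1\sqrt{f_2}},\qquad
      \mu^*=\mu_m\frac E{E_\mathrm{th}} .
    \end{equation}
\end{itemize}
Let $\Nb=\E|\mathcal S|$. The \emph{Kac--Rice measure} $\mathbb P_*$ on pairs
$(H,\s)$ is defined by
$\E_*\psi=\E\sum_{\s\in\mathcal S}\psi(H,\s)/\Nb$. By the Kac--Rice formula, it
is obtained by fixing $\s$, conditioning on $v=0$, and weighting by $|\det M|$
times the indicator of the conditions on $H$ and $\mu$. The laws of
$w,B^\perp,T,Q$ are unchanged.

In both cases $(H/N,\mu)\to(E,\mu^*)$ in probability under $\mathbb P_*$. For
dominant saddles this follows from the annealed complexity \cite{ABC,BSZ}. Up to
a constant, that function is
$\mathcal D(\mu)=\int\log|\alpha+\mu|\,d\rho_\mathrm{sc}(\alpha)$ minus the
Gaussian rate function of $(H/N,\mu)$, where $\rho_\mathrm{sc}$ is the
semicircle law of $A$. It is strictly concave because
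$\mathcal D''\leq1/2f_2<1/(f_1+f_2)$, and its maximum over $H\leq NE$ is at
$(E,\mu^*)$. It follows that
\begin{equation}
  H_p(\s)/N\to E_p\equiv\E\big[H_p/N\bigm|H/N=E,\ \mu=\mu^*\big].
\end{equation}

The \emph{quenched} measure draws $H$ and then a uniform point of $\mathcal S$.
If $|\mathcal S|/\Nb\to1$ in probability, it differs from $\mathbb P_*$ by
$o(1)$ in total variation, and all our limit laws hold for it. Subag and
Zeitouni \cite{SZ} prove $\E|\mathcal S|^2/\Nb^2\to1$ for the dominant saddles
of pure models with $p\geq32$.

\section{The landscape near a saddle}
\label{sec:local}

The density of eigenvalues of $M$ at zero and our unit of length are
\begin{equation}
  \rho=\frac{\sqrt{\mu_m^2-\mu^{*2}}}{2\pi f_2},\qquad
  d_0=\frac1\rho\sqrt{\frac6{f_3}} .
\end{equation}
We magnify the landscape around the saddle by setting
\begin{equation} \label{eq:FN}
  F_N(x)=\frac{N\rho}{d_0^2}
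  \Big[H\big(\sqrt{1-d_0^2|x|^2/N}\,\s+d_0x\big)-H(\s)\Big].
\end{equation}

\subsection{The quadratic term}

The Hessian of $F_N$ at zero is $\Lambda=N\rho M$. Label its eigenvalues
$\cdots<\lambda_{-1}<0<\lambda_1<\cdots$, and use its eigenvectors, with random
signs, as coordinates. This places $x$ in $\ell^2(\mathbb Z\setminus\{0\})$.

We use two facts about the GOE of size $N$. Around any sequence of points in a
compact part of the bulk, its eigenvalues, rescaled to unit density, converge in
law to the translation invariant process $\mathrm{Sine}_1$ \cite{VV}. The number
of eigenvalues in any interval of length $L/N$ differs from its semicircle
prediction by at most $C\log(2+L)$ in mean square \cite{NV}. By the \emph{Palm
process} we mean $\mathrm{Sine}_1$ of unit density conditioned to have a point
at zero, with that point removed. Let $Z(L)$ be the number of $\lambda_k$
between $0$ and $L\in\mathbb R$, minus its semicircle prediction.

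\begin{lemma} \label{lem:spectrum}
  Under $\mathbb P_*$, the $\lambda_k$ converge in law to the Palm process.
  After an event of vanishing probability is discarded,
  $\E_*|Z(L)|\leq C\sqrt{\log(2+|L|)}$ for all $L$. The Palm process obeys the
  same bound, with prediction $|L|$.
\end{lemma}

\begin{proof}
  In a mixed model, condition on $H(\s)$. Cut the allowed range of $\mu$ into
  intervals of length between $1/N$ and $2/N$, and condition on one of them,
  $I$. It suffices to treat an arbitrary sequence of such conditionings along
  which $H/N$ and $I$ tend to $E$ and $\mu^*$. Let $\alpha_1,\ldots,\alpha_n$ be
  the eigenvalues of $A$, and put $\alpha_0=-\mu$. As in \cite{Fyodorov,ABC},
  the weight $|\det M|$ completes a Vandermonde determinant, so the joint
  density is
  \begin{equation} \label{eq:marked}
    k_N(\alpha_0)\prod_{0\leq i<j\leq n}|\alpha_i-\alpha_j|
    \prod_{i=0}^ne^{-N\alpha_i^2/4f_2},
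  \end{equation}
  where $k_N$ is supported on $-I$ and $\log k_N$ is $CN$-Lipschitz there. This
  is a GOE of size $N$ with a marked eigenvalue, and the $\lambda_k$ are the
  others as seen from it.

  Along a subsequence the rescaled and normalized weights $k_N$ converge. The
  number of eigenvalues in $-I$ is bounded in mean square, so the sum over the
  choice of the marked one passes to the limit. By translation invariance the
  limit is the Palm process, whatever the limiting weight. Next, $|Z(L)|$ is at
  most a constant, plus the discrepancy of one fixed interval, plus the numbers
  of eigenvalues in two fixed intervals of length $O(1/N)$. Cauchy--Schwarz
  gives the bound, and Fatou's lemma carries it to the limit.
\end{proof}

We group the modes into shells. The space $\V_0$ is spanned by those with
$|\lambda_k|\leq1$, and for $a\geq1$ the space $\V_a$ by those with
$2^{a-1}<|\lambda_k|\leq2^a$. Let $\sigma_a$ be the sum of $1/\lambda_k$ over
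shell $a$. Integrating by parts against $Z$ shows that $\sigma_a$ differs from
its semicircle prediction by $O(a2^{-a})$ in mean. In that prediction the two
signs of $\lambda$ nearly cancel: it is $O(2^a/N)$, and it vanishes for
$2^a>CN$. Therefore $\sup_a2^{-a}\dim\V_{\leq a}$ and $\sum_{a\geq1}|\sigma_a|$
are tight, and
\begin{equation} \label{eq:tail}
  \sum_{a>L}\sigma_a\to\sigma_\infty
  \equiv\frac1\rho\,\mathrm{p.v.}\!\int\frac{d\rho_\mathrm{sc}(\alpha)}{\alpha+\mu^*}
  =\frac{\mu^*}{2f_2\rho}
\end{equation}
in probability as $N\to\infty$ and then $L\to\infty$. For the Palm process the
same two quantities are almost surely finite, and so the tail sum tends to zero.
The difference $\sigma_\infty$ comes from the stiffest modes, and it will
renormalize the quartic term.

\subsection{The cubic and quartic terms}

With high probability $|NH_{p,j}(x)|\leq CN^{2-j/2}|x|^j$ for all $x$, by the
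usual net argument, together with \eqref{eq:marked} for the norm of $A$. Terms
of degree five or more in $F_N$ are thus $O(N^{-1/2})$ on bounded sets, and
those of degree four are $O(1)$. At $v=0$, the terms of degree three and four in
$N$ times \eqref{eq:chart} are
\begin{equation}
  \frac16T[x,x,x]-\frac12|x|^2u\cdot x
  +\frac{|x|^4}{8N}\sum_pp(p-2)H_p(\s)-\frac14|x|^2x\cdot Bx+\frac1{24}Q[x,x,x,x].
\end{equation}
Hence $F_N=\frac12x\cdot\Lambda x+P(x)+U_N(x)$, where
\begin{equation}
  P(x)=\sum_{jkl}\zeta_{jkl}x_jx_kx_l+\kappa|x|^2w\cdot x,
  \qquad\kappa^2=\frac{3\Delta}{2f_3},
\end{equation}
and the $\zeta_{jkl}$ and $w_k$ are independent standard Gaussians, independent
of $\Lambda$. The remainder $U_N$ and its gradient are bounded on bounded sets,
for complex $x$ as well. On each $\V_{\leq a}$ we have $A\to-\mu^*$,
$B^\perp\to0$ and $Q\to0$ in probability, so there
\begin{equation}
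  U_N\to\gamma_0|x|^4,\qquad
  \gamma_0=\frac3{4\rho f_3}\Big[\sum_pp(p-2)E_p+\frac{2f_3\mu^*}{f_2}\Big].
\end{equation}

\subsection{The limit}

Let the $\lambda_k$ now be the Palm process, and consider the formal series
\begin{equation} \label{eq:Phi}
  \Phi(x)=\frac12\sum_k\lambda_kx_k^2+\sum_{jkl}\zeta_{jkl}x_jx_kx_l
  +\kappa|x|^2w\cdot x+\gamma|x|^4 .
\end{equation}
Its restriction $\Phi_a$ to $\V_{\leq a}$ is an ordinary polynomial. We record
the stationary points of a function $F$ by the measure
\begin{equation}
  \mathcal X(F)=\sum_{\nabla F(x)=0}\delta_{(x,\;F(x),\;\ind x-\ind0)}
\end{equation}
on $\ell^2\times\mathbb R\times\mathbb Z$, where $\ind$ is the index.
Convergence of such measures is tested against bounded continuous functions that
vanish for large $|x|$.

\begin{theorem} \label{thm:limit}
  For any $\kappa$ and $\gamma$, almost surely $\mathcal X(\Phi_a)$ converges as
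  $a\to\infty$ to a simple point process $\mathcal X_{\kappa,\gamma}$ with
  finitely many points in each ball. For saddles of fixed stability or dominant
  saddles drawn from $\mathbb P_*$, the process $\mathcal X(F_N)$ converges in
  law to $\mathcal X_{\kappa,\gamma}$ with
  \begin{equation} \label{eq:parameters}
    \kappa^2=\frac{3\Delta}{2f_3},\qquad
    \gamma=\frac3{4\rho f_3}\Big[\sum_pp(p-2)E_p
      +\frac{\mu^*}{f_2}\Big(f_3-\frac\Delta2\Big)\Big].
  \end{equation}
\end{theorem}

In a pure model $\Delta=0$, $f_3=(p-2)f_2$ and $\mu^*=-pE$, so
$\kappa=\gamma=0$. \emph{All pure models with $p\geq3$ have the same limit, at
every stability in the bulk.} Notice that $\gamma_0$ vanishes only at $E=0$: the
stiffest modes cancel it exactly.

\section{Removing the stiff modes}
\label{sec:stiff}

\subsection{A deterministic reduction}

Let $\V$ be a finite-dimensional space, split into shells by a symmetric matrix
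$\Lambda$. Subscripts $a$, $\leq a$ and $>a$ denote projections on shells. To
allow for a field later, we consider
\begin{equation}
  \begin{gathered}
    F(x,t)=\tfrac12x\cdot\Lambda x+P(x)+t\,g\cdot x+U(x,t),\\
    V(x)=\nabla P(x)+tg,\qquad S_a(x)=V_a(x)\cdot\Lambda^{-1}V_a(x),
  \end{gathered}
\end{equation}
where $P(x)=P[x,x,x]$ for a symmetric trilinear form. The function $F$ is real
for real arguments, but we let $x$ and $t$ be complex. The dot product is then
bilinear and $|x|$ is the Hermitian norm. Fix $R$, and write $\nu=3+\kappa^2$.
We call $F$ \emph{$K$-regular} if the following hold for $|x|,|t|\leq R+2$.
\begin{enumerate}
  \item[(i)] For all $a$, both $|g_{\leq a}|$ and the norm of $P$ as a trilinear
    form on $\V_{\leq a}$ are at most $K2^{a/2}$.
  \item[(ii)] $\sum_{a\geq1}|\sigma_a|\leq K$, and for $a\geq1$ the restriction
    of $S_a-\nu\sigma_a(x\cdot x)^2$ to $\V_{\leq a/16}$ has gradient at most
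    $K2^{-a/4}$.
  \item[(iii)] $U$ is holomorphic and $|\nabla U|\leq K$.
\end{enumerate}

\begin{lemma} \label{lem:reduction}
  There are $m_0$ and $C$, depending only on $K,R,\kappa$, such that the
  following holds for $K$-regular $F$ and $m\geq m_0$. For $y\in\V_{\leq m}$
  with $|y|,|t|<R$, the stiff equations $(\nabla F)_{>m}=0$ have a solution
  $X(y,t)$ with $X_{\leq m}=y$ and $|X_a|\leq C2^{-a/2}$ for $a>m$. It is
  holomorphic, it is real for real arguments, and the $\V_{>m}$ block of the
  Hessian of $F$ is invertible there. Every solution with $|x|,|t|<R$ is of this
  form.
\end{lemma}

\begin{proof}
  Constants in this proof do not depend on $m$. For $a>m$ put
  $a'=\max(m,\lfloor a/16\rfloor)$ and
  \begin{equation}
    \xi_a=\Lambda x_a+V_a(x_{\leq a'}),\qquad
    \|\xi\|_m=\sup_{a>m}2^{-a/2+a'/4}|\xi_a| .
  \end{equation}
  Since $a'<a$, the map $x_{>m}\mapsto\xi$ is triangular at fixed $(y,t)$, and
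  has a polynomial inverse. Suppose $\|\xi\|_m\leq1$. By (i) and induction on
  $a$, we have $|x_a|\leq C2^{-a/2}$ for $a>m$ and $|x|\leq R+1$, provided $m$
  is large.

  \emph{The force exerted by a stiffer shell.} For $b>\max(a,m)$ and a unit
  vector $e\in\V_a$,
  \begin{equation} \label{eq:increment}
    e\cdot\big[V(x_{\leq b})-V(x_{<b})\big]=3P[e,x_b,x_{\leq b}+x_{<b}].
  \end{equation}
  This is $O(1)$ by (i), which is not summable in $b$. When $b>16\max(a,m)$ we
  can do better. Replacing the last argument by $2x_{\leq b'}$ costs
  $O(2^{-b'/2})$, and replacing $x_b$ by $-\Lambda^{-1}V_b(x_{\leq b'})$ costs
  $O(2^{-b'/4})$. What remains is $-\frac12e\cdot\nabla S_b(x_{\leq b'})$, and
  (ii) applies because $e\in\V_{\leq b'}$. Summing over $b>L$, for
  $L\geq16\max(a,m)$,
  \begin{equation} \label{eq:feedback}
    V_a(x)=V_a(x_{\leq L})-2\nu\Big(\sum_{b>L}\sigma_b\Big)(x\cdot x)\,x_a
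    +O(2^{-L/64}).
  \end{equation}
  Taking $L=16a$, and using the $O(1)$ bound for the shells in between,
  \begin{equation} \label{eq:crude}
    |V_a(x)-V_a(x_{\leq a})|\leq Ca\qquad(a\geq m).
  \end{equation}

  \emph{Existence.} We have $(\nabla F)_{>m}=\xi-\mathcal T\xi$, where
  $(\mathcal T\xi)_a=V_a(x_{\leq a'})-V_a(x)-(\nabla U)_a$. By (i), (iii) and
  \eqref{eq:crude}, $|(\mathcal T\xi)_a|\leq C2^{(a-a')/2}+Ca$. So $\mathcal T$
  maps the unit ball holomorphically into the ball of radius $Cm2^{-m/4}$. For
  large $m$, Cauchy's estimate bounds its derivative by $\frac12$ on the ball of
  radius $\frac12$. It therefore has exactly one fixed point in the unit ball,
  which depends holomorphically on $(y,t)$ and is real for real arguments. The
  derivative of $\xi-\mathcal T\xi$ is invertible there.

  \emph{Completeness.} Let $x$ solve the stiff equations with $|x|<R$, and let
  $\xi^j$ be defined as above with cutoff $j\geq m$. We show
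  $\|\xi^j\|_j\leq1$ by downward induction on $j$. This is trivial when $j$
  exceeds the last shell. If it holds for some $j>m$, then
  $\|\xi^j\|_j\leq Cj2^{-j/4}$, because $\xi^j$ is a fixed point. The equation
  of shell $j$, with \eqref{eq:crude} for cutoff $j$, gives
  $|\Lambda x_j+V_j(x_{\leq j})|\leq Cj$, and hence $|x_j|\leq C2^{-j/2}$.
  Removing $x_j$ from the argument of $V_a(x_{\leq j})$, for $a\geq j$, thus
  changes it by at most $C2^{(a-j)/2}$. So
  $\|\xi^{j-1}\|_{j-1}\leq Cj2^{-j/4}\leq1$.
\end{proof}

The remaining equations are $\Psi(y,t)=0$, where
$\Psi=(\nabla F)_{\leq m}(X(y,t),t)$ is the gradient of
$y\mapsto F(X(y,t),t)$.

\begin{lemma} \label{lem:stability}
  Take a sequence of $K$-regular functions and $m\geq m_0$. Suppose that each
  shell is eventually constant, that $\Lambda,P,g$ converge on each
  $\V_{\leq a}$, and that $U\to\gamma_0(x\cdot x)^2$ there. Suppose also that
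  $\lim_L\limsup|\sum_{b>L}\sigma_b-\sigma_\infty|=0$. Then $X$ converges in
  $\ell^2$, and $\Psi$ converges with its derivatives, locally uniformly in
  $(y,t)$. The limits depend only on the limiting $\Lambda,P,g$ and on
  $\gamma=\gamma_0-\nu\sigma_\infty/2$.
\end{lemma}

\begin{proof}
  Fix $(y,t)$, and let $\xi$ vary along the sequence, staying in the unit ball
  and converging shell by shell. Then $x$ converges in $\ell^2$ to some
  $\bar x$. By Cauchy's estimate,
  $\nabla U(x)=\nabla U(x_{\leq L})+O(2^{-L/2})$. Take the limit in
  \eqref{eq:feedback}, first along the sequence and then in $L$. This shows that
  \begin{equation}
    V_a(x)+(\nabla U)_a\to\lim_{L\to\infty}V_a(\bar x_{\leq L})
    +4\gamma(\bar x\cdot\bar x)\,\bar x_a,
  \end{equation}
  and that both limits exist. So $\mathcal T$ converges shell by shell to a map
  that depends only on the stated data, and which inherits the Lipschitz
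  constant $\frac12$ on the ball of radius $\frac12$. Any shellwise limit point
  of the fixed points is its unique fixed point. Thus $X$ and $\Psi$ converge
  pointwise. They are bounded and holomorphic, and the tails of $X$ are
  uniformly small, so Vitali's theorem gives the rest.
\end{proof}

\subsection{Proof of the limit theorem}
\label{subsec:proof}

Let $g$ have independent standard Gaussian components. We first check that, for
each $R$, the smallest $K$ for which $F_N+tg\cdot x$ is regular is tight, and
that almost surely one $K$ serves all the $\Phi_a+tg\cdot x$. Condition on the
spectrum, assuming $\dim\V_{\leq a}\leq C2^a$. A standard Gaussian trilinear
form on $\mathbb R^d$ has norm at most $C(\sqrt d+r)$ with probability
$1-e^{-r^2}$, and the same holds for Gaussian vectors. This gives (i). We have
already obtained (iii) and the first part of (ii). For the second part, take
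$x\in\V_{\leq a/16}$ and $k$ in shell $a$. The components
\begin{equation}
  V(x)_k=\sum_{jl}(\zeta_{kjl}+\zeta_{jkl}+\zeta_{jlk})x_jx_l
  +\kappa w_k\,x\cdot x+tg_k
\end{equation}
are independent for different $k$, and $\E V(x)_k^2=\nu(x\cdot x)^2+t^2$. So
$S_a-\sigma_a[\nu(x\cdot x)^2+t^2]$ is a polynomial in $(x,t)$ of degree four,
with $O(2^{a/4})$ centered coefficients of variance $O(2^{-a})$. The Euclidean
norm of these coefficients bounds its gradient on a ball, up to a constant.
Multiplied by $2^{a/2}$, the squares of these norms have summable means. This
proves (ii).

Next, collect the regularity constants for all integer $R$, the data on each
$\V_{\leq a}$, and the tail sums of the $\sigma_b$. These form a countable tight
family. Along a subsequence of any given one, Skorokhod's theorem lets us assume
that they converge almost surely. Lemma~\ref{lem:stability} then applies to the
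$F_N$, with $\sigma_\infty$ given by \eqref{eq:tail}, and
$\gamma_0-\nu\sigma_\infty/2$ is the $\gamma$ of \eqref{eq:parameters}. It also
applies to the $\Phi_a$, with $\gamma_0=\gamma$ and $\sigma_\infty=0$. For large
$m$ both sequences thus have the same limiting $X$ and $\Psi$.

Set $t=0$. The zeros of the limiting $\Psi$ are almost surely nondegenerate. At
$y=0$, the derivative of $\Psi$ is the restriction of $\Lambda$, which is
invertible. For $y\neq0$, note that the $\zeta_{jkl}$ with all three indices in
$\V_{\leq m}$ do not appear in the stiff equations. They enter $\Psi$ only by
adding the gradient of an arbitrary cubic form in $y$, and such gradients at
$y\neq0$ fill $\V_{\leq m}$. For each $m$ and $R$, the parametric form of Sard's
theorem gives the claim.

On compact subsets of $|y|<R$, the zeros along either sequence therefore
converge one for one to those of the limit. By Lemma~\ref{lem:reduction} they
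account for all stationary points with $|x|<R$. The values of $F$ converge
because they are integrals of $\Psi$. By the Schur complement formula, the index
of $X(y,0)$ is that of $\nabla\Psi(y,0)$ plus that of the stiff block. The
latter does not depend on $y$, since the block is always invertible. So the
differences of indices converge too, and Theorem~\ref{thm:limit} is proved. \qed

\section{Pairing of saddles}
\label{sec:pair}

Theorem~\ref{thm:limit} leaves open the possibility that, with positive
probability, the origin is the only stationary point of $\Phi$. We now exclude
this for dominant saddles. Let $\mathcal U_R$ be the least number of points of
$\mathcal S$ left over after forming disjoint pairs, each made of a point of
even index and a point of odd index at distance at most $R$.

\begin{theorem} \label{thm:pair}
  For the dominant saddles at an energy $E\in(E_\mathrm{th},0]$, there is a
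  constant $C$ depending only on $f$ and $E$ such that for all $R\geq1$
  \begin{equation}
    \limsup_{N\to\infty}\,\E\,\mathcal U_R/\Nb\leq CR^{-1/7}.
  \end{equation}
\end{theorem}

\subsection{The charge density}

Let $\mathcal Q=\sum_{\s\in\mathcal S}(-1)^{\ind\s}\delta_\s$. For a signed
measure on the sphere, let $\|\cdot\|_R$ be the supremum of its integrals
against functions that are bounded by one and $1/R$-Lipschitz. By Hall's
theorem, the number of even points left over by a largest pairing is
$|\mathcal P|-|\mathcal P'|$ for some set $\mathcal P$ of even points, where
$\mathcal P'$ is the set of odd points within distance $R$ of $\mathcal P$.
Testing against $(1-\operatorname{dist}(\cdot,\mathcal P)/R)_+$, and treating
the odd points likewise, gives
\begin{equation} \label{eq:hall}
  \mathcal U_R\leq2\|\mathcal Q\|_R .
\end{equation}
A density $\Xi$ has $\|\Xi\|_R\leq\int|\Xi|$, and a vector field $W$ has
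$\|\dv W\|_R\leq R^{-1}\int|W|$. We will write $\mathcal Q$ as a divergence plus
a small density.

First we smooth the edge of the ensemble. Let $\omega=\omega_1(H)\omega_2(\mu)$,
with both factors smooth and valued in $[0,1]$. The first falls from one to zero
on $[NE-N^{-1/4},NE]$. The second is fixed, equals one near $\mu^*$, and is
supported in a compact interval $J\subset(-\mu_m,\mu_m)$. The Kac--Rice
intensity of $(H,N\mu)$ is a Gaussian law times $D(\mu)=\E|\det(A+\mu)|$. By
\eqref{eq:D}, near $(NE,N\mu^*)$ its density on its support changes by a bounded
factor under bounded shifts. So $\omega$ affects a vanishing fraction of the
points, and $\E\|\mathcal Q-\omega\mathcal Q\|_R=o(\Nb)$.

We will use three parameters $L,\eta,\tau\geq1$, held fixed as $N\to\infty$.
Constants $C$ do not depend on them or on $R$. Let $\delta_\theta$ be the
Gaussian density of variance $\theta^2$ on the tangent space, with
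$\theta\leq L/N$. Weighting by $\delta_\theta(v)$ makes $v$ Gaussian with
variance at most $\theta^2$, and the total weight is at most the density of $v$
at zero. For a scalar $\Xi$ built from $\mu$ and the tangential derivatives,
write $[\Xi]=\sup_{\mu\in J}\E(|\Xi|\mid\mu)/D(\mu)$, where $v$ has this reduced
variance. By isotropy and the Kac--Rice formula,
\begin{equation} \label{eq:bracket}
  \E\int_{\operatorname{supp}\omega}\delta_\theta(v)\,|\Xi|\leq\Nb\,[\Xi].
\end{equation}

The covariant derivatives on the sphere are
\begin{equation} \label{eq:covariant}
  \begin{aligned}
    \nabla_kv_i&=M_{ki},&
    N\nabla_kA_{ij}&=T_{kij}-\delta_{ki}u_j-\delta_{kj}u_i,\\
    N\nabla_k\mu&=-u_k-v_k,&\qquad
    \nabla_kT_{lij}&=Q_{klij}-\delta_{kl}B_{ij}-\delta_{ki}B_{lj}-\delta_{kj}B_{li}.
  \end{aligned}
\end{equation}
In particular $|\nabla\omega|\leq C(N^{1/4}|v|+|u+v|/N)$. This bound is
independent of $A$ and is $o(1)$ in root mean square. The vector fields below are
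bounded in root mean square given $A$ and $\mu$. By Cauchy--Schwarz, moving
$\omega$ inside their divergences will therefore cost $o(\Nb)$ in total.

Finally, let $\phi_0=\det(A+\mu)$. Primes denote derivatives with respect to the
symmetric matrix $A$, so that $\phi_0'$ is the adjugate of $M$. The determinant
is affine along directions of rank one, which gives
\begin{equation} \label{eq:bianchi}
  (\phi_0'')_{ijkl}+(\phi_0'')_{ikjl}+(\phi_0'')_{iljk}=0 .
\end{equation}

\subsection{The gradient factor}

Let $\mathcal Q_\theta=\omega\,\delta_\theta(v)\,\phi_0$. Almost surely all
stationary points are nondegenerate, and then
$\mathcal Q_\theta\to\omega\mathcal Q$ weakly as $\theta\to0$. By
\eqref{eq:covariant}, the tensor $N\nabla_kM_{ij}+v_k\delta_{ij}$ is totally
symmetric, so \eqref{eq:bianchi} gives
$\sum_k\nabla_k(\phi_0')_{kl}=-(\partial_\mu\phi_0'\,v)_l/N$. Using
$\phi_0'M=\phi_0I$, we find
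\begin{equation}
  \theta\,\partial_\theta\delta_\theta(v)\,\phi_0
  =-\dv\big(\delta_\theta(v)\,\phi_0'v\big)
  -\frac1N\delta_\theta(v)\,v\cdot\partial_\mu\phi_0'\,v .
\end{equation}
Given $A$, the vector $\phi_0'v$ has root mean square at most
$\theta\|\phi_0'\|$. By \eqref{eq:minors}, $[\|\phi_0'\|]\leq CN$ and
$[v\cdot\partial_\mu\phi_0'v]\leq CN^2\theta^2$. Divide by $\theta$, integrate
up to $L/N$, and use the weak lower semicontinuity of the norm and Fatou's
lemma. This gives
\begin{equation} \label{eq:step1}
  \E\|\omega\mathcal Q-\mathcal Q_{L/N}\|_R\leq\big(CL/R+o(1)\big)\Nb .
\end{equation}
From now on $\theta=L/N$.

\subsection{The Hessian factor}

Let $A'$ be an independent copy of $A$, and average the determinant over Dyson
Brownian motion:
\begin{equation} \label{eq:dyson}
  \phi_\tau=\E_{A'}\det\big(e^{-\tau/2N}A+\sqrt{1-e^{-\tau/N}}\,A'+\mu\big).
\end{equation}
In the bulk this motion forgets the sign of the determinant. We show in
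\S\ref{sec:goe} that
\begin{equation} \label{eq:decay}
  \limsup_{N\to\infty}\,[\phi_\tau]\leq C\tau^{-1/2}.
\end{equation}
It remains to show that $\delta_\theta(v)(\phi_\tau-\phi_0)$ is nearly a
divergence. Put $\phi=\int_0^\tau\phi_{\tau'}\,d\tau'$, and in this subsection
let
\begin{equation}
  X=\phi'/N,\qquad\dot X=\partial_\mu\phi'/N^2,\qquad Y=\phi''/N^2,\qquad
  \Gamma=\|X\|+\|\dot X\|+\|Y\|+\|Y[I]\| .
\end{equation}
Here $Y[I]_{kl}=\sum_jY_{kljj}$, and $\phi_0''[I]=\partial_\mu\phi_0'$. Jensen's
inequality and \eqref{eq:minors} give $[\Gamma]\leq C\tau$. The tensor $Y$
satisfies \eqref{eq:bianchi}, and the backward equation of \eqref{eq:dyson}
reads
\begin{equation} \label{eq:generator}
  \phi_\tau-\phi_0=f_2\sum_{ij}Y_{ijij}-\tfrac12\Tr AX .
\end{equation}

Let $G=(NM-i\eta)^{-1}$ and $\Pi=\im G$. The semicircle prediction for $\Tr G$
tends to $z^*=\mu^*/2f_2+i\pi\rho$. Fix a smooth function $\Theta$ of compact
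support in the upper half plane, with $0\leq\Theta(z)\im z\leq1$ everywhere and
$\Theta(z)\im z=1$ near $z^*$. Our vector field is
\begin{equation}
  W=\delta_\theta(v)\,\Theta(\Tr G)\,\Pi\,T[X],\qquad
  T[X]_k=\sum_{ij}T_{kij}X_{ij}.
\end{equation}
A displacement along $\Pi\,T[X]$ is spread over about $\eta$ modes, and its main
effect is to change the Hessian in the direction $X$.

Condition on $A$ and $\mu$, and work in an eigenbasis of $A$, where $G$, $\Pi$
and $X$ are diagonal. All the estimates that follow are in root mean square over
the remaining Gaussians. On the support of $\Theta$ we have
\begin{equation}
  |\Tr G|\leq C,\qquad
  \|\Pi\|^2\leq\|G\|^2=\frac{\Tr\Pi}\eta\leq\frac C\eta,\qquad
  \|M\Pi\|\leq\frac\eta N\|G\|\leq\frac{C\sqrt\eta}N .
\end{equation}
For any fixed symmetric $X'$, the vector $T[X']$ has covariance at most
$C\|X'\|^2I$. In particular $|W|/\delta_\theta=O(\Gamma\eta^{-1/2})$. We also
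use that a quadratic form in independent standard Gaussians has standard
deviation at most $\sqrt2$ times the norm of its coefficients. The quantity
$\dv W/\delta_\theta$ has five terms, according to the factor that is
differentiated.
\begin{enumerate}
  \item The derivative of $\delta_\theta$ gives
    $-\Theta\,\theta^{-2}v\cdot M\Pi\,T[X]$. This is
    $O(\theta^{-1}\|M\Pi\|\|X\|)=O(\Gamma\sqrt\eta/L)$.
  \item For the derivative of $\Theta$, note that
    $\nabla_k\Tr G=-T[G^2]_k+2G_k^2u_k+(u_k+v_k)\Tr G^2=O(1/\eta)$. Since
    $\sum_k\Pi_k\leq C$, this term is $O(\Gamma/\eta)$.
  \item The derivative of $\Pi$ gives $\Theta$ times the imaginary part of
    \begin{equation}
      -\sum_lG_l\,T[X]_l\,\big(T[G]_l-u_l\Tr G-G_l(2u_l+v_l)\big).
    \end{equation}
    The part quadratic in $T$ has mean $-f_3\sum_lG_l(2\Tr GX+4G_lX_l)$ and
    standard deviation $O(\|G\|^2\|X\|)$. In the other parts $u$ and $v$ are
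    independent of $T$. The total is $O(\|G\|\|X\|)=O(\Gamma\eta^{-1/2})$.
  \item The derivative of $T$ gives $\Theta$ times
    \begin{equation}
      \sum_{kij}\Pi_kQ_{kkij}X_{ij}-\Tr\Pi\,\Tr BX-2\Tr\Pi BX
      =-\frac{f_3}{f_2}\Tr\Pi\,\Tr AX+O\big(\Gamma(\eta^{-1/2}+o(1))\big).
    \end{equation}
    Here we used \eqref{eq:regression}. The terms with $Q$ and $B^\perp$ are
    $O(\|X\|N^{-1/2})$, and $\|\Pi A\|\leq\|M\Pi\|+C\|\Pi\|$.
  \item The derivative of $X$ gives $\Theta$ times
    \begin{equation}
      \sum_k\Pi_kY[T_k,T_k]-2\sum_{ijkl}\Pi_kT_{kij}Y_{ijkl}u_l
      -(u+v)\cdot\Pi\,T[\dot X],
    \end{equation}
    where $T_k$ is the matrix $(T_{kij})$. The last two terms and the
    fluctuation of the first are $O(\|\Pi\|\Gamma)$. By Wick's formula and
    \eqref{eq:bianchi},
    \begin{equation}
      \E\,Y[T_k,T_k]=2f_3\sum_{ij}Y_{ijij}+4f_3\sum_jY_{kjkj}
      =2f_3\sum_{ij}Y_{ijij}-2f_3Y[I]_{kk}.
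    \end{equation}
    So this term is $2f_3\Theta\Tr\Pi\sum_{ij}Y_{ijij}+O(\Gamma\eta^{-1/2})$.
\end{enumerate}
The two main terms are in exactly the ratio required by \eqref{eq:generator}.
Writing $\vartheta=\Theta\Tr\Pi\in[0,1]$, we arrive at
\begin{equation} \label{eq:step2}
  \delta_\theta\,\phi_0=-\frac{f_2}{2f_3}\dv W
  +\delta_\theta\big((1-\vartheta)\phi_0+\vartheta\phi_\tau+\Xi\big),
  \qquad
  [\Xi]\leq C\tau\Big(\frac1{\sqrt\eta}+\frac{\sqrt\eta}L\Big)+o(1).
\end{equation}
The term $(1-\vartheta)\phi_0$ carries the Kac--Rice weight itself, and
contributes at most $\Nb\,\mathbb P_*(\vartheta\neq1)$. Integrating by parts
against $Z$ in Lemma~\ref{lem:spectrum}, $\Tr G$ differs from its semicircle
prediction by at most $C\sqrt{\log(2+\eta)}/\eta$ in mean. So this probability
is at most $C\eta^{-1/2}+o(1)$.

Combining \eqref{eq:hall}, \eqref{eq:bracket}, \eqref{eq:step1},
\eqref{eq:decay} and \eqref{eq:step2},
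\begin{equation}
  \limsup_{N\to\infty}\frac{\E\,\mathcal U_R}{\Nb}
  \leq C\Big(\frac LR+\frac1{\sqrt\tau}+\frac\tau{\sqrt\eta}
  +\frac{\tau\sqrt\eta}L\Big).
\end{equation}
The choice $\tau=R^{2/7}$ and $\eta=L=R^{6/7}$ proves Theorem~\ref{thm:pair}.
\qed

\section{Interpretation}
\label{sec:interpretation}

\subsection{Overlaps: the nearest neighbor}

\begin{corollary}
  Draw a dominant saddle from $\mathbb P_*$, and let $d$ be the distance to the
  nearest other stationary point. Then $d/d_0$ converges in law to a random
  variable with values in $(0,\infty)$. This law is the same for all pure models
  with $p\geq3$ and all $E\in(E_\mathrm{th},0]$.
\end{corollary}

\begin{proof}
  By Theorem~\ref{thm:limit}, $d/d_0$ converges in $[0,\infty]$ to the least
  nonzero $|x|$ in $\mathcal X_{\kappa,\gamma}$, which is positive. It is finite
  by Theorem~\ref{thm:pair}, because
  $\mathbb P_*(d>R)\leq\E\,\mathcal U_R/\Nb$.
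\end{proof}

The neighbor has overlap $1-d^2/2N$ with the saddle. By
Theorem~\ref{thm:limit}, their energies $H$ differ by $O(1/N)$ and their indices
by $O(1)$, in probability. Such pairs are too rare to appear in the overlap
distribution of \cite{KK}, and yet almost every dominant saddle belongs to one.
In the pure models
\begin{equation}
  d_0=\pi\sqrt{\frac6{p-2}}\,\Big(1-\frac{E^2}{E_\mathrm{th}^2}\Big)^{-1/2},
\end{equation}
so the spacing between saddles diverges with exponent $1/2$ as the threshold is
approached.

Theorem~\ref{thm:pair} also shows where the signs cancel when the absolute value
is dropped from the Kac--Rice formula, as it is in supersymmetric computations.
For dominant saddles, all but an arbitrarily small fraction of the count cancels
over distances of order one.

\subsection{Responses: one saddle in a field}

Add to $H$ the term $-h\,\mathbf g\cdot\s$, where $\mathbf g$ is a standard
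Gaussian vector. The susceptibility $\chi$ of a stationary point is the
derivative of $\mathbf g\cdot\s/N$ at $h=0$ as the point follows the field. Its
critical field $h_c$ is the supremum of the $h$ up to which it can be followed
continuously.

\begin{theorem} \label{thm:response}
  Draw a saddle of fixed stability or a dominant saddle from $\mathbb P_*$.
  \begin{enumerate}
    \item[(a)] $\chi$ converges in law to $\mu^*/2f_2+\pi\rho z$, where $z$ has
      density $\frac12(1+z^2)^{-3/2}$.
    \item[(b)] $\liminf_N\mathbb P_*(Nh_c\leq\epsilon)>0$ for every
      $\epsilon>0$, and $\limsup_N\mathbb P_*(Nh_c\leq\epsilon)\to0$ as
      $\epsilon\to0$.
  \end{enumerate}
\end{theorem}

The law of $z$ is that of level curvatures in the GOE, proposed by Zakrzewski
and Delande \cite{ZD} and derived in \cite{vO,FS}. It appears here because the
Kac--Rice weight supplies the marked level. We include a short derivation.

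\begin{proof}
  Let $g$ be minus the tangential part of $\mathbf g$. For (a), we have
  $\chi=g\cdot M^{-1}g/N=\rho\sum_kg_k^2/\lambda_k$. Given the spectrum, the
  shells above $L$ contribute $\sum_{a>L}\sigma_a$ to this sum, with variance
  $O(2^{-L})$. By \eqref{eq:tail} the stated limit holds with
  $\pi z=\mathrm{p.v.}\sum_kg_k^2/\lambda_k$, summed over the Palm process. The
  law of $z$ has no atoms and does not depend on $\mu^*$.

  To identify it, take $f_2=1$ and $\mu^*=2\cos\beta$ with $0<\beta<\pi$, and
  let $\mu$ be uniform on $[\mu^*,\mu^*+2/N]$ before weighting. Let $M'$ be $M$
  without its first row and column, and put $y=\det M/\det M'$. By rotation
  invariance, $1/y=(M^{-1})_{11}$ has the same limit as $\chi$ under the weight
  $|\det M|=|y||\det M'|$. By the Schur complement formula, $y=M_{11}-\chi'$,
  where $\chi'$ has that same limit under the weight $|\det M'|$. Write
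  $z=\tan\varphi$ with $\varphi\in\mathbb R/\pi\mathbb Z$. If
  $\chi'=\cos\beta+\sin\beta\tan\varphi$, then in the limit
  \begin{equation}
    y=\frac{\cos(\varphi+\beta)}{\cos\varphi},\qquad
    \frac1y=\cos\beta+\sin\beta\tan(\varphi+\beta).
  \end{equation}
  Test against continuous functions of $y$ with compact support away from zero.
  This shows that rotation by $\beta$ multiplies the measure
  $\operatorname{Law}(d\varphi)/|\cos\varphi|$ by a positive constant. The
  measure is therefore finite, and the constant is one. As $\beta$ is arbitrary,
  the measure is uniform, which gives the density of $z$.

  For (b), the field adds $tg\cdot x$ to $F_N$, with $t=N\rho h/d_0$, and a term
  of order $N^{-1/2}$ that we absorb in $U_N$. In the coupling of
  \S\ref{subsec:proof}, $\Psi$ converges with its derivatives and
  $\nabla\Psi(0,0)$ is invertible. The saddle can thus be followed up to a
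  random $t>0$ that does not depend on $N$, which is the second claim.

  For the first, build the coupling with $\zeta_{111}$ set to zero, and choose
  $m$ so that $\V_{\leq m}$ contains mode $1$. Then restore the same independent
  $\zeta_{111}$ in every system. This only adds $3\zeta_{111}y_1^2$ to the
  component $1$ of $\Psi$. In a small box around the origin the other equations
  determine the other components of $y$, leaving
  \begin{equation}
    3\zeta_{111}y_1^2+\psi(y_1,t)=0,\qquad|y_1|\leq\delta,\quad0\leq t\leq t_0,
  \end{equation}
  where $\psi$ and the box do not involve $\zeta_{111}$. In the limit
  $\partial_t\psi(0,0)=g_1\neq0$, so we can take $t_0$ arbitrarily small with
  $\psi(0,t_0)\neq0$. With positive probability $\zeta_{111}$ has the sign of
  $\psi(0,t_0)$ and is so large that there is no solution with $|y_1|=\delta$ or
  with $t=t_0$. The same then holds for large $N$, and the saddle cannot be
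  followed to $t_0$.
\end{proof}

For dominant saddles, the center $\mu^*/2f_2$ of the limit law has the form of
the response $r_d$ found in \cite{KK}. Individual saddles scatter around it with
a limit law of infinite variance, and a fraction $\frac12(1-\mu^*/\mu_m)$ of
them move against the field.

\section{Conclusion}

Seen from a saddle in the bulk, the stationary points of a spherical spin glass
are those of the random series \eqref{eq:Phi}, and in the pure models no trace
of $p$ or of the energy remains in it. Almost all dominant saddles have a
partner of opposite parity at bounded distance.

These results concern the Kac--Rice measure. They transfer to the quenched
measure when the count concentrates, and we have not treated the phases of
\cite{KK} in which replica symmetry is broken. It would be interesting to know
whether \eqref{eq:Phi} survives there with other values of $\kappa$ and
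$\gamma$. The pairing is proved only for dominant saddles, and we do not expect
the exponent $1/7$ to be sharp. We have also not shown that $Nh_c$ is tight, nor
that $\Phi$ has infinitely many stationary points. The computation of \cite{KD}
suggests that their number in a ball grows exponentially with the square of its
radius.

\appendix

\section{Random determinant dictionary}
\label{sec:goe}

We rescale so that $f_2=1$. All estimates are uniform for $\mu$ in a compact
subset of $(-2,2)$, where $\mathcal D(\mu)=\mu^2/4-1/2$.

\paragraph{Minors.}
Let $A_k$ be a $k\times k$ corner of $A$. Completing the Vandermonde determinant
and using Mehta's integral \cite{Mehta},
\begin{equation}
  \E|\det(A_k+\mu)|=2\sqrt2\,\Big(\frac2N\Big)^{(k+1)/2}
  \Gamma\Big(\frac{k+3}2\Big)e^{N\mu^2/4}\rho_{k+1}(\mu),
\end{equation}
where $\Gamma$ is Euler's function and $\rho_{k+1}$ is the normalized mean
eigenvalue density at size $k+1$. For $k\in\{n,n-1,n-2\}$ this density converges
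to the semicircle, uniformly on compact parts of the bulk \cite{Mehta,PS}. By
Stirling's formula,
\begin{equation} \label{eq:D}
  c\sqrt N\,e^{N\mathcal D(\mu)}\leq\E|\det(A_k+\mu)|
  \leq C\sqrt N\,e^{N\mathcal D(\mu)} .
\end{equation}

\paragraph{Derivatives.}
For vectors $x$ and $y$,
\begin{equation}
  x\cdot\phi_0'x=|x|^2\det M|_{x^\perp},\qquad
  \phi_0''[xx^T,yy^T]=\big(|x|^2|y|^2-(x\cdot y)^2\big)\det M|_{\{x,y\}^\perp}.
\end{equation}
Also, $\partial_\mu\det M|_{x^\perp}$ is a sum of $n-1$ minors of size $n-2$.
For standard Gaussian $x$ and any symmetric matrix $S$,
$\E(x\cdot Sx)^2\geq2\|S\|^2$. The $L^1$ and $L^2$ norms of Gaussian polynomials
of bounded degree are comparable, so $\|S\|\leq C\,\E|x\cdot Sx|$. In the same
way $\|\phi_0''\|\leq C\,\E_{x,y}|\phi_0''[xx^T,yy^T]|$. With \eqref{eq:D}, and
writing $D=D(\mu)$,
\begin{equation} \label{eq:minors}
  \E\|\phi_0'\|\leq CND,\qquad
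  \E\|\phi_0''\|+\E\|\partial_\mu\phi_0'\|\leq CN^2D,\qquad
  \E|x\cdot\partial_\mu\phi_0'x|\leq CN|x|^2D,
\end{equation}
the last for any fixed $x$.

\paragraph{Off the real axis.}
Put $\varpi=\sqrt{1-\mu^2/4}$. We claim that for $y\geq0$
\begin{equation} \label{eq:offaxis}
  \E|\det(A+\mu+iy)|\leq CD\,(1+Ny)^{-1/2}e^{N\varpi y+CNy^2}.
\end{equation}
We use loop equations, in the manner of \cite{BMP}. Let $z=-\mu+iy$ with
$1/N\leq y\leq1$. Put $G_j=(\alpha_j-z)^{-1}$ and $S=N^{-1}\sum_jG_j$, and let
$\langle\cdot\rangle$ be the average weighted by $|\det(A-z)|$. For a smooth
function $\psi$ of the eigenvalues that is bounded with its gradient,
integrating $\sum_j\partial_j(G_j\psi)$ by parts gives
\begin{equation} \label{eq:loop}
  \Big\langle\Big(S^2+zS+1-\frac1N-\frac{\im S}{Ny}\Big)\psi\Big\rangle
  =\frac2{N^2}\sum_j\langle G_j\,\partial_j\psi\rangle .
\end{equation}
Factor $S^2+zS+1=(S-m_+)(S-m_-)$, where $m_+$ is the Stieltjes transform of the
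semicircle. Then $\im m_-\leq-c$ and $m_+-m_-=2i\im m_++O(y)$. Put
$\varepsilon=S-m_+$ and take $\psi=\bar\varepsilon$. The right side of
\eqref{eq:loop} is at most $2\langle\im S\rangle/(Ny)^2$ in modulus, so the
imaginary part of the equation gives
\begin{equation}
  \big\langle|\varepsilon|^2(c+\im S)\big\rangle
  \leq\frac C{Ny}\big\langle|\varepsilon|(c+\im S)\big\rangle
  +\frac C{(Ny)^2}\langle c+\im S\rangle .
\end{equation}
By Cauchy--Schwarz and $\im S\leq C+|\varepsilon|$, this implies
$\langle|\varepsilon|^2\rangle\leq C/(Ny)^2$. Taking $\psi=1$ then yields
\begin{equation}
  \partial_y\log\E|\det(A-z)|=N\langle\im S\rangle
  =N\im m_+-\frac1{2y}+O\Big(1+\frac1{Ny^2}\Big).
\end{equation}
At $y=1$, $\log|\det(A-z)|$ is a smooth linear statistic. It has mean
$N\mathcal D(z)+O(1)$ \cite{PS}, and Gaussian tails of width $O(1)$ by
concentration of measure. Since $\partial_y\mathcal D=\im m_+$, integrating down
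from $y=1$ gives $\E|\det(A-z)|\leq Cy^{-1/2}e^{N\mathcal D(z)}$. Together with
\eqref{eq:D} and $\mathcal D(z)\leq\mathcal D(\mu)+\varpi y+Cy^2$, this proves
\eqref{eq:offaxis} for $1/N\leq y\leq1$. The other cases follow because
$|\det(A-z)|$ increases with $y$, and $y^{-n}|\det(A-z)|$ decreases.

\paragraph{Dyson Brownian motion.}
For a fixed symmetric matrix $S$ and a standard Gaussian number $Z$, we have
$\E\det(S+rA')=\E\det(S+irZ/\sqrt N)$. To see this, diagonalize $S$: both sides
are then the same sum over partial pairings of the indices. So \eqref{eq:dyson}
becomes
\begin{equation}
  \phi_\tau=e^{-n\tau/2N}\,\E_Z\det\big(A+e^{\tau/2N}\mu+ibZ\big),
  \qquad b^2=(e^{\tau/N}-1)/N .
\end{equation}
Shift the contour of $Z$ by $ir$, with $r=(e^{\tau/2N}-1)\mu/b$. This restores
the real part of the shift to $\mu$, and multiplies the modulus of the Gaussian
weight by $e^{r^2/2}$. As $N\to\infty$ we have $Nb\to\sqrt\tau$ and
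$r\to\mu\sqrt\tau/2$, so the total prefactor tends to $e^{-\varpi^2\tau/2}$. By
\eqref{eq:offaxis} and dominated convergence,
\begin{equation}
  \frac{\E|\phi_\tau|}D
  \leq Ce^{-\varpi^2\tau/2}\,
  \E\frac{e^{\varpi\sqrt\tau|Z|}}{\sqrt{1+\sqrt\tau|Z|}}+o(1)
  \leq2C\,\E\big(1+|\varpi\tau+\sqrt\tau Z|\big)^{-1/2}+o(1).
\end{equation}
Since $\varpi\geq c$, the last expectation is $O(\tau^{-1/2})$. This proves
\eqref{eq:decay}.

\end{document}
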